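# THE COST OF VERIFYING THE \(p\)-SPHERICAL SECTION PROPERTY OF A GAUSSIAN OPERATOR

Claude

*Autonomous unpublished manuscript*

**Abstract.** The \(p\)-spherical section property guarantees that Schatten-\(p\) minimization solves the rank minimization problem, but a randomly drawn operator comes with no proof that it has this property. We study the time needed to obtain one. Consider \(M<n^2\) Gaussian measurements of real \(n\times n\) matrices and a spherical section constant \(\Delta\ge2\), with \(M\ge C\Delta n\). Put \(d=n^2-M\) and \(\tau=\Delta^2d^2/(Mn^2)\). We give an algorithm, in the real arithmetic model, that verifies the property for all \(0<p\le1\) in time \(\exp(O((1+\tau)\log^8n))\). It accepts a Gaussian operator with probability \(1-O(1/n)\) and never accepts an operator without the property. Conversely, no polynomial of degree at most \(c\tau\) separates a Gaussian operator from one with a planted null matrix of rank below \(\Delta\). This lower bound concerns polynomial tests and is not a lower bound for all algorithms.

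## 1. Introduction.

Let \(\mathcal A:\mathbb R^{n\times n}\to\mathbb R^M\) be linear, and let \(b=\mathcal A(X_0)\) for an unknown matrix \(X_0\) of small rank. The direct way to look for \(X_0\) is
\[
\min_X\ \operatorname{rank}(X)\quad\text{s.t.}\quad\mathcal A(X)=b. \tag{1}
\]
This NP-hard problem is commonly replaced by
\[
\min_X\ \|X\|_p\quad\text{s.t.}\quad\mathcal A(X)=b, \tag{2}
\]
where \(\|X\|_p^p=\sum_i\sigma_i(X)^p\) and \(0<p\le1\). Suppose that \(\mathrm{Null}(\mathcal A)\) has the \(p\)-spherical section property with constant \(\Delta\). Then (1) and (2) are equivalent at all ranks below a fixed multiple of \(\Delta\). This was shown by Dvijotham and Fazel [7] for \(p=1\) and by Feng and Zhang [8] for all \(p\).

The paper [8] closes by asking how many random measurements guarantee the property. As a question of probability, the answer is of order \(\Delta n\) [4, 5]. However, someone who has drawn an operator wants to know that this particular operator works. The same concern underlies the verifiable conditions of Kong, Tunçel and Xiu [14]. Exhaustive search settles the matter in time \(\exp(\tilde O(\min\{\Delta n,d\}))\), where \(d\) is the dimension of the null space.

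For sparse vectors the verification problem is well studied. Koiran and Zouzias [13] gave a subexponential test for the restricted isometry property. Ding, Kunisky, Wein and Bandeira [6] matched it with a lower bound for low-degree polynomials. Barak et al. [2] certified in polynomial time that a random subspace of \(\mathbb R^N\) of dimension \(d\lesssim\sqrt N\) is almost Euclidean, and Guruswami, Hsieh and Raghavendra [9] treated larger \(d\) in time \(\exp(\tilde O(d^2/N))\). For matrices, the linearization methods of [3, 12] use linear systems whose size is exponential in the rank. They concern exact rank, whereas the spherical section property is a quantitative statement.

In this paper we identify a single parameter for the matrix problem,
\[
\tau=\frac{\Delta^2d^2}{Mn^2},\qquad d=n^2-M. \tag{3}
\]
For square matrices and Gaussian operators with \(C\Delta n\le M<n^2\), we verify the property in time \(\exp(\tilde O(1+\tau))\). We also prove that polynomial tests need degree of order at least \(\tau\). Under the heuristic correspondence between degree \(D\) and time \(\exp(\tilde O(D))\) [15], these exponents agree up to logarithms over the whole range. Three cases illustrate the result.

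- If \(M\asymp\Delta n\le n^2/2\), then \(\tau\asymp\Delta n\), the exponent of exhaustive search.
- If \(M=n^2/2\), then \(\tau\asymp\Delta^2\), independently of \(n\).
- If \(n\le d\le n^2/\log^3n\), the algorithm runs in polynomial time up to \(\Delta=n^2/(d\log^{3/2}n)\). In particular, it excludes null matrices of polynomially large rank in polynomial time when \(d\le n^{2-\epsilon}\).

Our tests act on symmetric tensor powers, as do the spectral hierarchies of [10, 18, 20]. They are normalized by a variance matrix, in the spirit of [11, 17], and one of them involves the partially transposed Wishart matrix of [1]. The main difficulty is the case \(d\ll n^2\). There the natural statistic \(\|Z\|_4^4\) is dominated by a few large singular values, which random null spaces really do contain. A similar obstacle for vectors is overcome in [9] with elementary symmetric polynomials. We remove it by applying a bounded function to an operator-valued version of \(ZZ^T\).

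Section 2 contains the definitions and two matrix inequalities. Section 3 gives the algorithm, Section 4 the lower bound, and Section 5 the conclusions.

## 2. Spherical sections and matrix tests.

Throughout,
\[
N=n^2,\qquad d=N-M\ge1,\qquad\theta=d/N,\qquad\ell=\log n .
\]
The letters \(C,c\) denote positive absolute constants that may change from line to line, and \(\|\cdot\|\) is the Euclidean or operator norm. We write \(\mathcal A(X)=(\langle A_k,X\rangle)_{k\le M}\), and call \(\mathcal A\) *Gaussian* if all entries of the \(A_k\) are independent \(N(0,1)\) variables. We use the standard fact that, for \(a\ge b\), the singular values of an \(a\times b\) Gaussian matrix lie within \(\sqrt b+u\) of \(\sqrt a\) with probability at least \(1-2e^{-u^2/2}\).

**Definition 2.1** ([7, 8])**.** \(\mathrm{Null}(\mathcal A)\) has the \(p\)-spherical section property with constant \(\Delta\) if \(\|Z\|_p\ge\Delta^{1/p-1/2}\|Z\|_F\) for every \(Z\in\mathrm{Null}(\mathcal A)\).

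**Definition 2.2.** A *verifier* for a property is an algorithm that either accepts or abstains, and accepts only inputs having the property. It may draw random numbers, but this requirement must hold for every outcome of the draws.

Time is counted in real arithmetic. Elementary functions and Gaussian samples have unit cost, and diagonalizing a symmetric matrix has polynomial cost.

**Proposition 1.** *The property for \(p=1\) implies the property for every \(p\in(0,1]\), with the same \(\Delta\). The property for any \(p\) implies that all nonzero null matrices have rank at least \(\Delta\).*

*Proof.* If \(\|Z\|_F=1\), Hölder's inequality gives \(\|Z\|_1^{2-p}\le\|Z\|_p^p\le\operatorname{rank}(Z)^{1-p/2}\). ∎

Let \(\mathcal S_t(\mathbb R^k)\) be the space of symmetric tensors of order \(t\). Its dimension is at most \((2ek/t)^t\) when \(t\le k\). Let \(L_i:\mathcal S_t\to\mathcal S_{t-1}\) be contraction of the first factor with the coordinate vector \(e_i\). Then \(\sum_iL_i^TL_i=I\), and \(L_i^T\psi\) is the symmetrization of \(e_i\otimes\psi\). For a unit vector \(w\), it follows that \(L_iw^{\otimes t}=w_iw^{\otimes(t-1)}\) and
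\[
\big[\langle L_i^Tw^{\otimes(t-1)},L_j^Tw^{\otimes(t-1)}\rangle\big]_{i,j}=\frac{I+(t-1)ww^T}{t}\preceq\frac It+ww^T. \tag{4}
\]

The next statement is a matrix Efron–Stein inequality; compare [17].

**Proposition 2.** *Let \(g=(g_\alpha)\) be a standard Gaussian vector, and let \(T_{\alpha\alpha'}\) be real \(m\times m\) matrices with \(T_{\alpha'\alpha}=T_{\alpha\alpha'}^T\). Put*
\[
H=\sum_{\alpha,\alpha'}g_\alpha g_{\alpha'}T_{\alpha\alpha'},\qquad B_{\alpha'}=\sum_\alpha g_\alpha T_{\alpha\alpha'},\qquad V=\sum_\alpha(B_\alpha B_\alpha^T+B_\alpha^TB_\alpha).
\]
*For any \(\lambda,\Lambda>0\), with probability at least \(1-2me^{-\Lambda}\),*
\[
\pm(H-\mathbb EH)\preceq\frac\Lambda\lambda I+\frac\lambda2(V+\mathbb EV). \tag{5}
\]

*Proof.* Let \(g'\) be an independent copy of \(g\). The vectors \(x=(g+g')/\sqrt2\) and \(y=(g-g')/\sqrt2\) are independent standard Gaussians, and
\[
H(g)-H(g')=\sum_\alpha y_\alpha S_\alpha,\qquad S_\alpha=B_\alpha(x)+B_\alpha(x)^T,\qquad\sum_\alpha S_\alpha^2\preceq2V(x).
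\]
Lieb's concavity theorem implies, for fixed symmetric matrices \(F,F_\alpha\), that
\[
\mathbb E\operatorname{tr}\exp\Big(F+\sum y_\alpha F_\alpha\Big)\le\operatorname{tr}\exp\Big(F+\frac12\sum F_\alpha^2\Big);
\]
see [19, Sections 3 and 4]. Conditioning on \(x\), we obtain
\[
\mathbb E\operatorname{tr}\exp\big(\pm\lambda(H(g)-H(g'))-\lambda^2V(x)\big)\le m .
\]
Since \(V\) is a quadratic form, \(\mathbb E_{g'}V(x)=(V(g)+\mathbb EV)/2\). The function \(\operatorname{tr}\exp\) is convex, so we may move \(\mathbb E_{g'}\) inside it. Markov's inequality now gives (5). ∎

Inequality (5) can be checked by computing eigenvalues. Once checked, it will be evaluated only at product tensors. Therefore no bound on the norm of \(V\) is needed.

**Proposition 3.** *Let \(R,Y\) be symmetric matrices and \(J\) a linear isometry. Suppose that \(\Theta=RJ-JY\) satisfies \(J^T\Theta=0\) and \(\|\Theta\|\le\varepsilon\). For \(\beta>0\), let \(\varphi(x)=\beta\arctan(x/\beta)\). Then*
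\[
\|\varphi(R)J-J\varphi(Y)\|\le\varepsilon,\qquad\|J^T\varphi(R)J-\varphi(Y)\|\le\frac{\varepsilon^2}{2\beta}.
\]

*Proof.* For nonreal \(z\),
\[
J(Y-z)^{-1}-(R-z)^{-1}J=(R-z)^{-1}\Theta(Y-z)^{-1}.
\]
Multiplying by \(J^T\), and using the transposed identity and \(J^T\Theta=0\), gives
\[
J^T(R-z)^{-1}J-(Y-z)^{-1}=(Y-z)^{-1}\Theta^T(R-z)^{-1}\Theta(Y-z)^{-1}.
\]
At \(z=iy\), the right sides have norms at most \(\varepsilon/y^2\) and \(\varepsilon^2/y^3\). Integrate these bounds using \(\varphi(x)=\beta\int_\beta^\infty\operatorname{Re}(x-iy)^{-1}dy\). ∎

## 3. Verification of the \(p\)-spherical section property.

We first state the two algorithmic results. Recall \(\tau\) from (3).

**Theorem 3.1.** *Let \(\Delta\ge1\) and \(C\Delta n\le M<N\). There is a verifier for the statement that \(\mathrm{Null}(\mathcal A)\) has the \(p\)-spherical section property with constant \(\Delta\) for all \(p\in(0,1]\). It accepts a Gaussian operator with probability at least \(1-C/n\), and its running time is at most*
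\[
\exp\big(C(1+\tau)\ell^8\big).
\]
*The time is at most \(\exp(C\tau\ell^2)\) if \(M\le N/2\), and at most \(n^{C(1+\tau\ell^3)}\) if \(n\le d\le N/\ell^3\).*

**Theorem 3.2.** *Let \(r\ge1\) be an integer, \(0<\delta<1\), and \(Crn/\delta^2\le M<N\). There is a deterministic verifier for the restricted isometry property*
\[
\big|\|\mathcal A(X)\|^2/M-\|X\|_F^2\big|\le\delta\|X\|_F^2\qquad(\operatorname{rank}X\le r).
\]
*It accepts a Gaussian operator with probability at least \(1-C/n\), in time \(\exp(Cr^2N\ell^2/(\delta^2M))\).*

Theorem 3.1 and [8, Corollary 1] have the following consequence.

**Corollary 1.** *Whenever the verifier of Theorem 3.1 accepts, every \(X_0\) of rank less than \(\Delta/12\) is the unique solution of (1) and of (2), for all \(p\in(0,1]\), with \(b=\mathcal A(X_0)\).*

Both theorems use the following test.

**Lemma 3.3.** *Let \(1\le r\le n\), \(1\le t\le rn\), \(M\le N\) and \(0<\eta<1\). Put*
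\[
\kappa=(1+rn/t)^2,\qquad\Lambda=3t\log(2ern/t).
\]
*There is a deterministic test, taking time \(e^{O(\Lambda)}\), that a Gaussian operator passes with probability at least \(1-C/n\). If \(\mathcal A\) passes, then for every \(X\) of rank at most \(r\) with \(\|X\|_F=1\), the number \(q=\|\mathcal A(X)\|^2/M\) satisfies*
\[
|q-1|\le\eta(1+q)+\frac{6\kappa\Lambda}{\eta M}. \tag{6}
\]

*Proof.* Work on \(\mathcal S_t(\mathbb R^{n\times r})\otimes\mathcal S_t(\mathbb R^{n\times r})\), whose dimension is at most \(e^{2\Lambda/3}\). For \(F\in\mathbb R^{n\times n}\), put
\[
a(F)=\sqrt r\sum_{i,j\le n}\sum_{k\le r}F_{ij}L_{ik}\otimes L_{jk},\qquad H=\frac1M\sum_{k\le M}a(A_k)^Ta(A_k).
\]
This \(H\) has the form in Proposition 2. Its matrices \(B\) are \(a(A_k)^Ta(e_ie_j^T)/M\).

The test checks (5) with \(\lambda=\eta M/(6\kappa)\). It also checks that \(\sum A_kA_k^T\) and \(\sum A_k^TA_k\) have norm at most \(9Mn\). Since \(\Lambda\ge3\log(2en)\), the probability and time bounds follow.

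Suppose the test is passed. Write \(X=\sqrt r\,uv^T\), where \(u,v\in\mathbb R^{n\times r}\), \(u^Tu=I/r\) and \(\|v\|_F=1\). Let \(\psi=u^{\otimes t}\otimes v^{\otimes t}\), and define \(\psi_-\) in the same way with \(t-1\). Then \(a(F)\psi=\langle F,X\rangle\psi_-\). Thus \(\langle\psi,H\psi\rangle=q\) and \(\langle\psi,(\mathbb EH)\psi\rangle=1\). Applying (4) in both factors,
\[
\|a(F)^T\psi_-\|^2\le\frac{r^2}{t^2}\|F\|_F^2+\frac rt\big(\|F^Tu\|_F^2+\|Fv\|_F^2\big)+\langle F,X\rangle^2 .
\]
Summed over \(F=e_ie_j^T\), the right side equals \(\kappa\). Summed over \(F=A_k\), it is at most \(M(9\kappa+q)\). Hence
\[
\sum\|B^T\psi\|^2\le\kappa q/M,\qquad\sum\|B\psi\|^2\le(9\kappa+q)/M.
\]
For the expectations, each of these two sums is at most \(\kappa/M\). So \(\frac12\langle\psi,(V+\mathbb EV)\psi\rangle\le6\kappa(1+q)/M\), and (5) evaluated at \(\psi\) gives (6). ∎

*Proof.* (Proof of Theorem 3.2) Put \(y=\delta^2M/(rn)\), so that \(C\le y\le n\). Apply Lemma 3.3 with \(\eta=\delta/8\) and \(t=\lceil C'rn\,y^{-1}\log y\rceil\). For a large constant \(C'\), and then a large \(C\), we have \(t\le rn\) and
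\[
\kappa\Lambda\le12(rn)^2t^{-1}\log(2ey)\le\eta^2M/6 .
\]
Then (6) gives \(|q-1|\le3\eta/(1-\eta)\le\delta\). Finally, \(\Lambda=O(rn\,y^{-1}\log^2y)\), which is the required exponent. ∎

*Proof.* (Proof of Theorem 3.1) By Proposition 1 we need only treat \(p=1\).

**Case 1: \(\theta>\ell^{-3}\).** Apply Theorem 3.2 with \(\delta=1/2\) and \(r=\lceil8\Delta\rceil\). Split a null matrix \(Z\) into pieces \(Z^0,Z^1,\dots\), each containing \(r\) consecutive singular values. We have \(\sum_{j\ge1}\|Z^j\|_F\le\|Z\|_1/\sqrt r\). If the verifier accepts, then also \(\|Z^0\|_F\le\sqrt3\sum_{j\ge1}\|Z^j\|_F\). Consequently
\[
\|Z\|_F\le(1+\sqrt3)\|Z\|_1/\sqrt r\le\|Z\|_1/\sqrt\Delta .
\]
The time is \(\exp(C\tau\theta^{-2}\ell^2)\), as required.

**Case 2: \(\theta\le\ell^{-3}\).** If \(d<n\), discard measurements until \(d=n\). This enlarges the null space, and the resulting time is \(\exp(O(\ell^4))\). We therefore assume \(d\ge n\). Set
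\[
r=\lceil\Delta/\gamma^2\rceil,\qquad t=\lceil C_0r^2\theta^2\ell^3\rceil,\qquad\beta=\sqrt{\ell/t},\qquad s=\lfloor t/n\rfloor .
\]
The constants in the estimates below do not depend on \(\gamma\le1/10\) or on \(C_0\). We first fix \(\gamma\) small, then \(C_0\) large, and finally the constant in the hypothesis of the theorem. The last choice makes \(r/n\) as small, and \(n\) as large, as we need. In particular, \(r\le\gamma^2n\) and \(t\le d\).

*Step 1: construction.* Abstain if \(\mathcal A\) is not surjective. Otherwise take an orthonormal basis of \(\mathrm{Null}(\mathcal A)\), viewed as an \(N\times d\) matrix. Multiply it on the right by a uniformly random orthogonal matrix, and then by \((G_0^TG_0)^{1/2}\), where \(G_0\) is a fresh \(N\times d\) Gaussian matrix. Call the result \(G:\mathbb R^d\to\mathbb R^{n\times n}\). If \(\mathcal A\) is Gaussian, then \(G\) has independent standard Gaussian entries, by the polar decomposition.

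Let \(2h\) be the largest power of two not exceeding \(n\). Consider the tensor products of size \(2h\) of the matrices
\[
\begin{pmatrix}1&0\\0&1\end{pmatrix},\quad\begin{pmatrix}0&1\\1&0\end{pmatrix},\quad\begin{pmatrix}1&0\\0&-1\end{pmatrix},\quad\begin{pmatrix}0&-1\\1&0\end{pmatrix}.
\]
The symmetric ones form an orthogonal basis of the symmetric matrices, each with squared Frobenius norm \(2h\). Remove the identity, pad the others with zeros to size \(n\), and call the resulting family \(\mathcal O\). It has at least \(2h^2\) members. Bessel's inequality, applied to each pair of rows of a matrix \(X\), gives
\[
\frac1{|\mathcal O|}\sum_{O\in\mathcal O}\|XOX^T\|_F^2\le\frac{\|X\|_F^4}{h}. \tag{7}
\]

Before padding, every member of \(\mathcal O\) is a traceless involution. Thus \(O=Q_1Q_1^T-Q_2Q_2^T\), where \(Q_1,Q_2\) are \(n\times h\) and \([Q_1\ Q_2]\) has orthonormal columns. For each \(O\), define
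\[
G_iw=(nh)^{-1/2}(Gw)Q_i\qquad(i=1,2).
\]
When \(G\) is Gaussian, \(G_1\) and \(G_2\) are independent, with \(N(0,1/(nh))\) entries. Let \(G_{i,j}:\mathbb R^d\to\mathbb R^n\) give the \(j\)-th column of \(G_iw\). Define an \(n\times n\) matrix \(\Gamma\) and a symmetric operator \(K\) on \(\mathbb R^n\otimes\mathbb R^d\) by
\[
\Gamma=\sum_{j\le h}G_{2,j}G_{2,j}^T,\qquad K=\sum_{j\le h}K_j,\qquad K_j(u\otimes w)=G_{1,j}w\otimes G_{1,j}^Tu .
\]
Write \(\mathcal S_t=\mathcal S_t(\mathbb R^d)\). Let \(R\) be the restriction to \(\mathbb R^n\otimes\mathcal S_t\) of \(t^{-1}\sum_{k\le t}K^{(k)}\), where \(K^{(k)}\) is \(K\) acting on \(\mathbb R^n\) and the \(k\)-th tensor factor.

Let \(\mathcal N\) be a \(1/n\)-net, in operator norm, of the orthogonal projectors of rank \(s\) on \(\mathbb R^n\). Rounding orthonormal frames to a grid constructs it in time \(e^{O(t\ell)}\), since \(sn\le t\). If \(s=0\), it consists of the zero matrix.

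For \(\Pi\in\mathcal N\), write \(\Pi^\perp=I-\Pi\). With \(\varphi\) as in Proposition 3, put
\[
\Phi=(\Pi^\perp\otimes I)\varphi(R)(\Pi^\perp\otimes I).
\]
Regard \(\Phi\) as an \(n\times n\) array of operators \(\Phi_{aa'}\) on \(\mathcal S_t\). Finally, define
\[
z_{aj}=\sum_{i\le d}(G_{2,j})_{ai}L_i,\qquad H=\sum_{j,a,a'}\Phi_{aa'}\otimes z_{aj}^Tz_{a'j}.
\]
For fixed \(G_1\), this \(H\) has the form in Proposition 2, with the entries of \(\sqrt{nh}\,G_2\) as variables. The expectations \(\mathbb EH\) and \(\mathbb EV\) below refer only to these variables and can be computed explicitly.

*Step 2: the tests.* The verifier accepts if the following hold for all \(O\in\mathcal O\) and \(\Pi\in\mathcal N\).

(a) All \(d\) singular values of each of \(G/n\), \(G_1\), \(G_2\) lie in \([1-\gamma,1+\gamma]\), and \(\|\Gamma\|\le9d/n\).

(b) \(\|K\|^2\le C_1\theta\ell\).

(c) The \(d\) measurement matrices \(Ge_1,\dots,Ge_d\) pass the test of Lemma 3.3 with rank \(s+1\), parameter \(t\), and \(\eta=1/2\).

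(d) Inequality (5) holds for \(H\), with \(\Lambda=C_3t\ell\) and \(\lambda=t/(2C_2\theta\beta)\). The constant \(C_2\) is specified in (14).

The total time is \(e^{O(t\ell)}\le n^{C(1+\tau\ell^3)}\).

We check that a Gaussian operator passes. Test (a) follows from the singular value bounds, and (c) from Lemma 3.3. For (d), condition on \(G_1\) and use Proposition 2. Both the dimension and the number of pairs \((O,\Pi)\) are \(e^{O(t\ell)}\), so a large \(C_3\) suffices.

For (b), note that \(\|K_j\|=\|G_{1,j}\|^2\le36\theta\) except with probability \(2e^{-d/2}\). Replace \(K_j\) by zero on the exceptional event. By rotation invariance, the mean and the second moment of this truncated matrix are multiples of the identity. Since
\[
\operatorname{tr}K_j=\|G_{1,j}\|_F^2,\qquad\operatorname{tr}K_j^2=\|G_{1,j}\|_F^4,
\]
the means sum to at most \(I/n\), and the second moments to at most \(12\theta I\). The matrix Bernstein inequality [19, Theorem 1.4] gives
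\[
\|K\|\le1/n+C(\sqrt{\theta\ell}+\theta\ell)\le C\sqrt{\theta\ell}
\]
with probability at least \(1-n^{-10}\). A union bound over \(\mathcal O\) finishes the check.

From now on all arguments are deterministic. Suppose that the tests hold but the spherical section property fails.

*Step 3: a counterexample makes a statistic large.* By (a), the range of \(G\) is the null space. So there is a unit vector \(w\) such that \(Z=Gw/n\) satisfies \(\|Z\|_1<\sqrt\Delta\|Z\|_F\). Its best rank-\(r\) approximation \(X\) obeys
\[
\|Z-X\|_F^2\le\|Z\|_1^2/r\le4\gamma^2 .
\]
By (7), we can choose \(O\) with \(\|XOX^T\|_1\le\sqrt{r/h}\,\|X\|_F^2\le C\gamma\). Put
\[
Z_i=G_iw=\sqrt{n/h}\,ZQ_i,\qquad Y_i=Z_iZ_i^T .
\]
Since \(Y_1-Y_2=(n/h)ZOZ^T\), we have \(\|Y_1-Y_2\|_1\le C\gamma\).

Next use (c). For every \(F\) of rank at most \(s+1\) and unit Frobenius norm, (6) bounds \(\langle F,Z\rangle^2\le\|G^TF\|^2/N\). This gives
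\[
\sum_{i\le s+1}\sigma_i(Z)^2\le3\theta+C\ell(s+1)^2/t .
\]
If \(s\ge1\), the right side is at most \(C\ell\theta\), because \(t\le d\). If \(s=0\), we use instead \(t<n\) and \(\theta n\ge1\). In both cases,
\[
\sum_{i\le s}\sigma_i(Z)^2\le C\ell\theta,\qquad\sigma_{s+1}(Z)^2\le C\ell\theta n/t .
\]
The same bounds hold for \(Z_2\). Choose \(\Pi\in\mathcal N\) within \(1/n\) of the projector onto its first \(s\) left singular vectors. Put \(Z'=\Pi^\perp Z_2\) and \(Y'=Z'Z'^T\). Then
\[
\|Y'\|\le C\ell\theta n/t,\qquad\|Y_1-Y'\|_1\le C\gamma . \tag{8}
\]

Our statistic is
\[
x=\operatorname{tr}\big(\varphi(Y_1)Y'\big).
\]
Let \(P_*\) be the spectral projector of \(Y_1\) for eigenvalues at least \(1/(4r)\). Since \(Z_1\) is within \(4\gamma\) of a matrix of rank at most \(r\),
\[
\operatorname{tr}(P_*Y_1)\ge(1-\gamma)^2-\tfrac14-16\gamma^2.
\]
For small \(\gamma\), (8) implies \(\operatorname{tr}(P_*Y')\ge1/2\). Also \(\varphi(y)\ge\min\{y,\beta\}/2\) for \(y\ge0\). Therefore
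\[
x\ge\min\Big\{\frac1{16r},\frac\beta4\Big\}. \tag{9}
\]

*Step 4: the tests make the statistic small.* Put
\[
\omega=w^{\otimes t},\qquad\omega_-=w^{\otimes(t-1)},\qquad\xi=\omega\otimes\omega,\qquad Ju=u\otimes\omega .
\]
By the definition of \(K\), we have \(J^TK^{(k)}J=Y_1\). The operator \(K^{(k)}J-JY_1\) has norm at most \(\|K\|\). In its range, the \(k\)-th tensor factor is orthogonal to \(w\), while the other \(t-1\) factors equal \(w\). These ranges are mutually orthogonal. So Proposition 3 applies to \(R,Y_1,J\), with
\[
\varepsilon^2=C_1\theta\ell/t=C_1\theta\beta^2 .
\]

Since \(z_{aj}\omega=(Z_2)_{aj}\omega_-\), that proposition gives
\[
\begin{aligned}
\langle\xi,H\xi\rangle&=\operatorname{tr}\big(J^T\varphi(R)J\,Y'\big)\ge x-\varepsilon^2/\beta,\\
\langle\xi,(\mathbb EH)\xi\rangle&=\operatorname{tr}\big(\Pi^\perp J^T\varphi(R)J\big)/n\le2/n+\varepsilon^2/\beta .
\end{aligned} \tag{10}
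\]
Moreover, \(\varphi(Y_1)^2\preceq2\beta\varphi(Y_1)\preceq2\beta Y_1\), and \(\varphi(R)J-J\varphi(Y_1)\) has squared Frobenius norm at most \(n\varepsilon^2\). It follows that
\[
\begin{aligned}
\|\varphi(R)JZ'\|_F^2&\le C(\beta x+\varepsilon^2),\\
\|\varphi(R)J\|_F^2&\le C(\beta+n\varepsilon^2),\\
\|(Y'^{1/2}\otimes I)\varphi(R)J\|_F^2&\le C(\beta x+n\varepsilon^2\|Y'\|).
\end{aligned} \tag{11}
\]

The matrices \(B\) of Proposition 2 are now
\[
B_{a'ji}=(nh)^{-1/2}\sum_a\Phi_{aa'}\otim z_{aj}^TL_i .
\]
By (4), \(\sum_i\|L_i^T\omega_-\|^2\le2d/t\). Hence
\[
\sum\|B^T\xi\|^2\le\frac{2d}{nht}\|\Phi JZ_2\|_F^2\le\frac{C\theta}t(\beta x+\varepsilon^2). \tag{12}
\]
Again by (4), the matrix \(\big[\sum_j\langle z_{aj}^T\omega_-,z_{a'j}^T\omega_-\rangle\big]_{a,a'}\) is at most \(\Gamma/t+Y_2\). Using (a), (8), (11) and \(1/N\le\theta/t\), we get
\[
\begin{aligned}
\sum\|B\xi\|^2&\le\frac1{nh}\operatorname{tr}\Big(J^T\Phi\big((\Gamma/t+Y_2)\otimes I\big)\Phi J\Big)\\
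&\le\frac CN\Big(\frac d{nt}(\beta+n\varepsilon^2)+\beta x+n\varepsilon^2\|Y'\|\Big)
\le\frac{C\theta}t\Big(\beta x+\frac\beta n+\ell\varepsilon^2\Big).
\end{aligned} \tag{13}
\]

To estimate \(\mathbb EV\), keep \(\Phi\) and \(w\) fixed in the first inequalities of (12) and (13). Taking expectations replaces \(Y_2\) by \(I/n\) and \(\Gamma\) by \((d/n)I\). Each expected sum is therefore at most \(C(\theta/t)(\beta/n+\varepsilon^2)\). Altogether, for an absolute constant \(C_2\),
\[
\tfrac12\langle\xi,(V+\mathbb EV)\xi\rangle\le\frac{C_2\theta}t\Big(\beta x+\frac\beta n+\ell\varepsilon^2\Big). \tag{14}
\]

Evaluate test (d) at \(\xi\), and insert (10) and (14). Since \(\varepsilon^2/\beta=C_1\theta\beta\), we obtain \(x\le x/2+C(\theta\ell\beta+1/n)\). Thus
\[
x\le C(\theta\ell\beta+1/n). \tag{15}
\]
By our choice of parameters,
\[
\theta\ell\beta\le\min\Big\{\frac1{r\sqrt{C_0}},\frac\beta{\ell^2}\Big\},\qquad\frac1n\le\frac\beta{\ell^2}.
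\]
So (15) contradicts (9) once \(C_0\) and \(n/r\) are large enough. The verifier therefore never accepts a counterexample. ∎

## 4. A lower bound for polynomial tests.

We now show that the same parameter \(\tau\) limits polynomial methods. Any verifier must distinguish a Gaussian operator from the following planted one.

Let \(\mathcal A\) be Gaussian, and let \(z\) be uniform on the unit sphere of its null space. Rotation invariance determines the conditional law of \(\mathcal A\) given any value of \(z\). To obtain the *planted operator of rank \(r\)*, set \(z=PG/\|PG\|_F\), where \(P\) is a uniformly random orthogonal projector of rank \(r\) and \(G\) is an independent \(n\times n\) Gaussian matrix. Then draw \(\mathcal A\) from the conditional law. By Proposition 1, this operator fails the \(p\)-spherical section property for every \(p\) and every \(\Delta>r\).

Write \(\mathbb E_r\) for the planted expectation, and \(\mathbb E,\operatorname{Var}\) for the Gaussian expectation and variance. A *polynomial test* is a polynomial in the entries of \(A_1,\dots,A_M\) and of the orthogonal projector onto \(\mathrm{Null}(\mathcal A)\). The projector is included so that the test has direct access to the null space.

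**Theorem 4.1.** *Let \(r\ge1\), \(rn\le M<N\) and \(\tau_r=r^2d^2/(MN)\). Every polynomial test \(f\) of degree \(D\le c\tau_r\) satisfies*
\[
|\mathbb E_rf-\mathbb Ef|^2\le\frac C{\tau_r}\operatorname{Var}f .
\]

For \(\Delta\ge2\), the choice \(r=\lceil\Delta\rceil-1\) gives \(\tau_r\ge\tau/4\).

*Proof.* Let \((a)_j=a(a+1)\cdots(a+j-1)\). Let \(\mathcal H_k\) be the space of homogeneous harmonic polynomials of degree \(k\) on \(\mathbb R^N\), with the norm \(\|\cdot\|_S\) of \(L^2\) of the uniform probability measure on the sphere.

*Step 1: reduction to the sphere.* The map \(f\mapsto\mathbb E[f\mid z]\) commutes with \(O(N)\), and its values are even functions. Polynomial tests of degree at most \(D\) form a quotient of a sum of representations \((\mathbb R^N)^{\otimes k}\) with \(k\le2D\). These contain no \(\mathcal H_i\) with \(i>2D\). Therefore
\[
\mathbb E[f\mid z]=\mathbb Ef+\sum_{j=1}^Dh_j(z),\qquad h_j\in\mathcal H_{2j}.
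\]

The adjoint map is \(h\mapsto\bar h=\mathbb E[h(z)\mid\mathcal A]\). Take \(z,z'\) independent and uniform on the unit sphere of a common \(d\)-dimensional subspace. By the Funk–Hecke formula, the composition of the two maps acts on \(\mathcal H_{2j}\) as the mean of the normalized Gegenbauer polynomial:
\[
\lambda_j=\mathbb E\,{}_2F_1\Big(-j,\,j+\tfrac N2-1;\,\tfrac{N-1}2;\,1-\langle z,z'\rangle^2\Big).
\]
The \(k\)-th moment of \(1-\langle z,z'\rangle^2\) is \((\frac{d-1}2)_k/(\frac d2)_k\). The Pfaff–Saalschütz summation thus gives
\[
\lambda_j=\frac{(1/2)_j\,(M/2)_j}{(d/2)_j\,((N-1)/2)_j}\le\Big(\frac{CjM}{dN}\Big)^j. \tag{16}
\]
Here we used \(j\le\tau_r\le M\).

The functions \(\bar h_j\) are mutually orthogonal and have mean zero. Moreover, \(\mathbb E\bar h_j^2=\lambda_j\|h_j\|_S^2\) and \(\mathbb E[f\bar h_j]=\|h_j\|_S^2\). Bessel's inequality yields
\[
\sum_{j=1}^D\|h_j\|_S^2/\lambda_j\le\operatorname{Var}f . \tag{17}
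\]

*Step 2: harmonic moments of the planted matrix.* We use the Fischer inner product \([u,v]=(u(\partial)v)(0)\) on polynomials. A polynomial \(h\in\mathcal H_{2j}\) is orthogonal to every multiple of \(\|X\|_F^2\), and
\[
[h,h]=\mathbb Eh(G)^2=4^j(N/2)_{2j}\|h\|_S^2 .
\]
Gaussian integration gives \(\mathbb E_Gh(PG)=[\exp(\frac12\operatorname{tr}X^TPX),h]\). By the orthogonality just mentioned, \(P\) may be replaced on the right by \(P_0=P-(r/n)I\). Define
\[
u_{j,P}(X)=\frac{(\operatorname{tr}X^TP_0X)^j}{2^jj!},\qquad c_j=[\mathbb E_Pu_{j,P},\mathbb E_Pu_{j,P}]\ge0 .
\]
Then \(c_1=0\), because \(\mathbb EP_0=0\). The norm and direction of \(PG\) are independent, and \(\mathbb E\|PG\|_F^{2j}\ge(rn)^j\). So, for \(j\le N\), the Cauchy–Schwarz inequality gives
\[
|\mathbb E_rh(z)|^2\le\frac{c_j[h,h]}{(rn)^{2j}}\le\Big(\frac{CN}{r^2}\Big)^jc_j\|h\|_S^2 . \tag{18}
\]

Let \(P'\) be an independent copy of \(P\), and put \(W=P_0P_0'\). The Gaussian determinant identity gives
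\[
\sum_{j\ge0}c_js^j=\mathbb E\det(I-sW)^{-n/2}\qquad(0\le s\le1/2).
\]
Set \(\zeta=n\operatorname{tr}(PP')\), which has mean \(r^2\). Then \(n\operatorname{tr}W=\zeta-r^2\). Also \(P_0^2\preceq P+(r/n)^2I\), which gives \(n\|W\|_F^2\le\zeta+3r^2\). As \(\|W\|\le1\), we have \(-\log\det(I-sW)\le s\operatorname{tr}W+s^2\|W\|_F^2\). Therefore
\[
\det(I-sW)^{-n/2}\le\exp\Big(\tfrac{s+s^2}2(\zeta-r^2)+2s^2r^2\Big).
\]

The variable \(\sqrt\zeta\) is a \(\sqrt n\)-Lipschitz function of a random rotation. By concentration on \(SO(n)\) [16, Chapter 5], \(U=\sqrt\zeta-\mathbb E\sqrt\zeta\) is subgaussian with an absolute constant. We have
\[
\zeta-r^2=2(\mathbb E\sqrt\zeta)\,U+(U^2-\mathbb EU^2),\qquad\mathbb E\sqrt\zeta\le r .
\]
It follows that \(\mathbb Ee^{a(\zeta-r^2)}\le e^{Ca^2r^2}\) for \(0\le a\le c\). Hence \(c_j\le s^{-j}e^{Cs^2r^2}\) for \(0<s\le c\). Taking \(s=c\min\{1,\sqrt j/r\}\), we conclude that
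\[
c_j\le C^j\max\{1,r^2/j\}^{j/2}. \tag{19}
\]

*Step 3: summation.* Combining (16)–(19) by the Cauchy–Schwarz inequality,
\[
|\mathbb E_rf-\mathbb Ef|^2\le\operatorname{Var}f\cdot\sum_{j=2}^D\Big(C\max\Big\{\frac{jM}{dr^2},\frac{\sqrt j\,M}{dr}\Big\}\Big)^j .
\]
The two entries of the maximum equal \(\frac j{\tau_r}\frac dN\) and \(\big(\frac j{\tau_r}\frac MN\big)^{1/2}\). So the \(j\)-th term is at most \((Cj/\tau_r)^{j/2}\). For \(D\le c\tau_r\), this is at most \((Cj/\tau_r)2^{2-j}\), and the sum is at most \(C/\tau_r\). ∎

**Remark 1.** Theorem 4.1 gives an unconditional size bound for one class of spectral certificates. Let \(S\) be a symmetric \(m\times m\) matrix whose entries are polynomial tests of degree at most \(k\), where \(k\ge1\). Suppose that \(\|S\|\ge1\) whenever the null space contains a nonzero matrix of rank at most \(r\). Suppose also that \(\mathbb E\|S\|^{4q}\le2^{-4q}\) for \(q=\lfloor c\tau_r/(2k)\rfloor\ge1\). Applying the theorem to \(f=\operatorname{tr}S^{2q}\) gives
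\[
1\le\mathbb E_rf\le C(\mathbb Ef^2)^{1/2}\le Cm4^{-q}.
\]
So \(m\) is exponential in \(\tau_r/k\).

## 5. Conclusions.

For Gaussian measurements of square matrices with \(C\Delta n\le M<n^2\), the \(p\)-spherical section property can be verified, for all \(0<p\le1\) at once, in time \(\exp(\tilde O(1+\tau))\), where \(\tau=\Delta^2d^2/(Mn^2)\). For \(\Delta\ge2\), polynomial tests of degree at most \(c\tau\) cannot detect even an exact null matrix of rank below \(\Delta\). Thus order \(\Delta n\) measurements make the property true, while our verifier runs in quasi-polynomial time only when \(\Delta d\) is at most \(n\sqrt M\) up to logarithmic factors. Low-degree polynomial tests face the same barrier.

It remains open to obtain the lower bound for general algorithms from a standard complexity assumption. Further questions are the correct power of the logarithm and the extension to rectangular matrices.
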